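\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\eop}{\hfill\rule{4pt}{8pt}}

\begin{document}
\title{Limits of Linear Control for Robust Consensus Tracking under Switching Topologies with Sampled Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract} We study robust tracking of an exponentially growing leader by $N$ heterogeneous linear followers. They communicate periodically over a graph that may change at every sampling instant, and convergence must be uniform in the switching. We consider all controllers, of any order and message size, that are linear in the signals and whose gains depend on time and on what each agent sees of the current and the previous $\ell$ graphs within a fixed positive number of hops. Three results are proved for a fixed leader and large $N$, under standard regulation and observability assumptions. On connected undirected graphs with $\ell\le N$, the largest usable sampling period is of order $N^{-2}$. For a fixed sampling period, the least usable memory $\ell$ is of order $N^2$, both on these graphs and on leader-rooted digraphs. On leader-rooted digraphs with $\ell\le N/4$, the sampling period must be $2^{-\Omega(\sqrt N)}$.

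\section{Introduction}

In consensus tracking, a group of agents must reproduce the output of a leader that only some of them can hear. A standard solution gives each follower a distributed observer of the leader and a local regulator (\cite{hong,su}). Tang \cite{tang} combined an output-based observer with an internal model and treated uncertain heterogeneous followers under switching among connected undirected graphs. With continuous communication, his linear controller works even when the leader grows exponentially.

Once communication is sampled or interrupted, the known linear designs restrict this growth. You and Xie \cite{you} found the exact restriction for single-input agents with a common static gain on a fixed undirected graph. For switching graphs, sufficient conditions were given in \cite{liu} and recently in \cite{chen}, and an exact condition for one particular observer in \cite{koo}. Each of these results concerns a prescribed controller structure. The nonlinear observer of Mitra et al.\ \cite{mitra}, which transmits the age of each estimate, has no such restriction. These works do not tell whether the restriction is caused by a simple structure or by linearity itself.

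A similar question arises in distributed averaging. Smooth iterations with one number per agent need order $N^2$ steps (\cite{ot}). On a fixed graph of known size, one more number reduces this to order $N$ (\cite{olsh}). On switching graphs the Metropolis iteration needs at most order $N^2$ steps (\cite{nor}), and the lower bounds in \cite{sund,kov} are expressed through spectral parameters of prescribed gossip matrices.

We address the question for all linear controllers whose gains are chosen from local information about the graph. The agents may have identities, a common clock, and states and messages of any dimension. Their gains may depend on the last $\ell+1$ graphs as seen within a fixed number of hops. The graph may change at every sampling instant, and convergence is required uniformly in the switching. For a fixed exponentially growing leader and large $N$, the contributions are as follows.
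\begin{itemize}
\item On connected undirected graphs with $\ell\le N$, a sampling rate of order $N^2$ is necessary. A sampled version of Tang's controller attains this order, so no controller in the class beats it by more than a factor independent of $N$.
\item At a fixed sampling rate, a memory $\ell$ of order $N^2$ is necessary and sufficient. Sufficiency holds on all leader-rooted digraphs and uses no time stamps.
\item On leader-rooted digraphs with $\ell\le N/4$, the sampling rate must be $2^{\Omega(\sqrt N)}$.
\end{itemize}
The same argument shows that extra states cannot remove the quadratic time of linear averaging on switching graphs.

The lower bounds rest on one observation. For suitable graph sequences, the tracking error is a polynomial of low degree in the link indicators. Its value on a disconnected network is then an extrapolation of its values on connected ones. We borrow the polynomial estimates from query complexity (\cite{ns,bcwz}) and the rotating star from temporal graph exploration (\cite{ehk}; see also \cite{kov}).

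Section 2 states the problem, Section 3 proves the results, Section 4 gives two examples, and Section 5 concludes.

Notations: $\|\cdot\|$ is the Euclidean norm, and $\otimes$ is the Kronecker product or the product of measures. Inequalities between symmetric matrices are in the semidefinite sense. For a signed measure $\mu$ on a finite set, $\|\mu\|_1$ is the sum of the absolute values of its masses. A link $(j,i)$ carries information from $j$ to $i$.

\section{Problem Formulation}

As in \cite{tang}, the followers and the leader (node $0$) are
\begin{align}
\dot x_i&=A_i(w)x_i+B_i(w)u_i,\quad y_i=C_i(w)x_i+D_i(w)u_i,\quad i=1,\dots,N,\\
\dot v&=Sv,\quad y_0=-Fv,
\end{align}
with $x_i\in\mathbb R^{n_i}$, $v\in\mathbb R^m$ and $y_i\in\mathbb R^q$. The vector $w$ lists the deviations from the nominal matrices $A_i,B_i,C_i,D_i$. Let $e_i=y_i-y_0$, and let $\alpha$ be the largest real part of an eigenvalue of $S$. Messages are exchanged at the instants $t_k=kh$, $k=0,1,\dots$, called steps. Put $\Phi=e^{Sh}$. The following assumption is in force throughout.

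\begin{assumption}\label{as:plant}
Each $(C_i,A_i,B_i)$ is controllable and observable, and $(F,\Phi)$ is observable. Every eigenvalue $\lambda$ of $S$ satisfies $\mathrm{Re}\,\lambda\ge0$ and
$$\mathrm{rank}\begin{bmatrix}A_i-\lambda I&B_i\\ C_i&D_i\end{bmatrix}=n_i+q,\qquad i=1,\dots,N.$$
\end{assumption}
Let $\nu\le m$ be the observability index of $(F,\Phi)$. Thus $\nu$ consecutive samples of $y_0$ determine $v$.

At step $k$ the network is a digraph $\mathcal G(k)$ on $\{0,\dots,N\}$ with no link into $0$. The set of nodes heard by $i$ is $\mathcal N_i(k)$. We consider two classes of sequences $\sigma=(\mathcal G(0),\mathcal G(1),\dots)$.

\begin{assumption}\label{as:dir}
In each $\mathcal G(k)$ there is a directed path from the leader to every follower.
\end{assumption}
\begin{assumption}\label{as:und}
Assumption \ref{as:dir} holds and all links between followers are bidirectional.
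\end{assumption}

Fix integers $R\ge1$ and $\ell\ge0$. The \emph{view} of follower $i$ at step $k$ is the set of links of $\mathcal G(k)$ incident to a follower within distance $R$ of $i$. Distance is measured in the subgraph of followers, ignoring directions. The \emph{record} of $i$ at step $k$ consists of its views at steps $\max\{0,k-\ell\},\dots,k$.

Let $z_i$ collect $x_i$ and the controller state of follower $i$, and put $z_0=y_0$. A \emph{linear controller with radius $R$ and memory $\ell$} is one whose closed loop has the form
\begin{align}\label{eq:loop}
\begin{split}
z_i(t_k^+)&=\sum_{j\in\mathcal N_i(k)\cup\{i\}}M_{ij}(k)z_j(t_k),\\
\dot z_i&=\mathcal A_i(t)z_i,\quad y_i=\mathcal C_i(t)z_i,\qquad t_k<t\le t_{k+1}.
\end{split}
\end{align}
The jump leaves $x_i$ unchanged. The dimensions are arbitrary, and the matrices may depend on $i$, $j$, time, and the record of $i$ at step $k$.

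The problem is the following. {\it Given $h$ and a class of sequences, find such a controller and a neighborhood $W$ of $w=0$ such that, for all $w\in W$ and all initial conditions,}
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\sup_\sigma\|e_i(t)\|=0,\qquad i=1,\dots,N.
\end{equation}

\begin{remark}
Assumption \ref{as:und} is the graph assumption of \cite{tang} with dwell time $h$, and the uniformity in \eqref{eq:goal} is what a common Lyapunov function provides. The memory $\ell$ limits only the dependence of the gains on past graphs. Even with $\ell=0$, an agent may store any number of past signals. Gains that depend on received data, such as the ages in \cite{mitra}, are outside the class.
\end{remark}

\section{Main Results}

We first develop the tools for the lower bounds. A \emph{walk} is a sequence of followers $j_{k_0},\dots,j_{k_1}$ with $j_{k-1}\in\mathcal N_{j_k}(k)\cup\{j_k\}$ for $k_0<k\le k_1$. It describes a piece of data held by $j_k$ just after step $k$.

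All lower bounds for tracking use the same \emph{test solution}. Take $w=0$ and $z_i(0)=0$ for all followers. Let $v(0)$ be an eigenvector of $S$ for an eigenvalue with real part $\alpha$. By observability it can be scaled so that $\|y_0(t)\|=e^{\alpha t}$. It may be complex, which is harmless because \eqref{eq:goal} applies to its real and imaginary parts.

Suppose that the graph sequence depends on bits $b=(b_1,\dots,b_n)$, where setting a bit to one inserts prescribed links at prescribed steps. A walk \emph{reads} $b_a$ if, at some step $k$ of the walk, the record of $j_k$ depends on $b_a$.

\begin{lemma}\label{lem:walk}
Suppose that every walk of the sequence with $b=(1,\dots,1)$ reads at most $d$ bits. Then, in the test solution, each $e_i(t_k)$ with $k\ge1$ is a polynomial of degree at most $d$ in $b$.
\end{lemma}
{\bf Proof}: Integrating \eqref{eq:loop} gives $z_i(t_{k+1})=\sum_j\Theta_{ij}(k)z_j(t_k)$, where $\Theta_{ij}(k)=0$ unless $j\in\mathcal N_i(k)\cup\{i\}$. Both $\Theta_{ij}(k)$ and $\mathcal C_i(t_{k+1})$ depend on the graphs only through the record of $i$ at step $k$. By iteration,
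$$y_i(t_{k+1})=\sum\mathcal C_i(t_{k+1})\Theta_{j_kj_{k-1}}(k)\cdots\Theta_{j_{k_0}0}(k_0)\,y_0(t_{k_0}).$$
The sum may be taken over $0\le k_0\le k$ and all walks with $j_k=i$ in the sequence with $b=(1,\dots,1)$, since an absent link gives a zero factor. Each term is a function of at most $d$ bits, hence a polynomial of degree at most $d$. Finally, $y_0$ does not depend on $b$. \eop

The next lemma is a form of the known bounds on polynomial approximation of the OR function (\cite{ns,bcwz}). Its proof uses the theorem of Coppersmith and Rivlin \cite{cr}: there are absolute constants $c',c''$ such that a real polynomial of degree at most $d\le n$, bounded by $1$ at the integers of $[0,n]$, is bounded by $c'e^{c''d^2/n}$ on $[0,n]$.

\begin{lemma}\label{lem:or}
For $1\le d<n$ there is a number $\Lambda(n,d)$ such that every polynomial $g:\{0,1\}^n\to\mathbb C^q$ of degree at most $d$ satisfies
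$$\|g(0)\|\le\Lambda(n,d)\max_{b\ne0}\|g(b)\|.$$
One can take $\Lambda(n,1)=\frac{n+1}{n-1}$ and $\ln\Lambda(n,d)\le c_0d^2/n$, with $c_0$ an absolute constant.
\end{lemma}
{\bf Proof}: After applying a real linear functional of norm one, we may assume that $g$ is real. By homogeneity it suffices to bound $|g(0)|$ when $|g(b)|\le1$ for $b\neq0$.

The average of a product of $r$ distinct bits, over all $b$ with $x$ ones, is $\binom xr/\binom nr$. So the average of $g$ is a polynomial $\varphi(x)$ of degree at most $d$, with $\varphi(0)=g(0)$ and $|\varphi|\le1$ on $\{1,\dots,n\}$. For $d=1$, use $\varphi(0)=(n\varphi(1)-\varphi(n))/(n-1)$.

Let $d^2\le n/4$ and $M=\max_{[0,n]}|\varphi|$. Markov's inequality gives $|\varphi'|\le2d^2M/n$ on $[0,n]$. Hence $M\le1+2d^2M/n$, and $M\le e^{4d^2/n}$.

Let $d^2>n/4$. We apply \cite{cr} on $[1,n]$, and then Chebyshev's bound on the growth of a polynomial outside an interval. This gives
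$$|\varphi(0)|\le c'e^{c''d^2/(n-1)}e^{2d/\sqrt{n-1}}.$$
The claim follows because $1<4d^2/n$ and $d/\sqrt n<2d^2/n$. \eop

We can now prove the lower bound for undirected graphs.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_1$ with the following property. Let $N\ge12(R+1)$ and $\ell\le N^2/(16(R+1))$. If a linear controller with radius $R$ and memory $\ell$ achieves \eqref{eq:goal} under Assumption \ref{as:und}, then
\begin{equation}\label{eq:main}
\alpha h<c_1(R+1)\frac{N+\ell}{N^3}.
\end{equation}
If $\ell=0$, then also
\begin{equation}\label{eq:zero}
\alpha h<\frac{8(R+1)}{N(N-4R-4)}.
\end{equation}
\end{theorem}
{\bf Proof}: Put
$$n=\Big\lfloor\frac N{2R+2}\Big\rfloor,\quad K=N-n(R+1),\quad d=1+\Big\lfloor\frac{2\ell}{K+1}\Big\rfloor,\quad \tau=d(K+1)-\ell.$$
Then $K\ge N/2$, $n\ge N/(4R+4)$, $\tau>d(K+1)/2$, and $d\le1+4\ell/N\le n-1$.

Split the followers into $K$ \emph{relays} and $n$ \emph{legs}. A leg is an undirected path with $R+1$ nodes, whose ends are called its root and its tip. At step $k$ the center $o(k)$ is the relay with number $k\bmod K$. It is joined to all other relays and to all roots, and there are no further links between followers.

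Divide the steps into consecutive intervals of length $\tau$, each with its own vector $b\in\{0,1\}^n$. During an interval, the tip of leg $a$ hears the leader if and only if $b_a=1$. No other follower hears it. Assumption \ref{as:und} holds whenever all these vectors are nonzero.

We claim that a walk needs at least $K+1$ steps to pass from one leg to another. Suppose that $j_{k-1}$ is in a leg and $j_k$ is not in that leg. Then $j_k=o(k)$. We show by induction that
$$j_r\in\{o(k),\dots,o(r)\},\qquad k\le r\le k+K-1.$$
For $k<r\le k+K-1$, the relay $j_{r-1}$ differs from $o(r)$. Its only neighbor at step $r$ is therefore $o(r)$, and $j_r\in\{j_{r-1},o(r)\}$. So the walk enters no leg before step $k+K$, which proves the claim.

Every follower outside leg $a$ is at distance more than $R$ from its tip. Thus the bit $b_a$ of a given interval can be read only in leg $a$, and only during that interval and the next $\ell$ steps. In these $d(K+1)$ steps a walk visits at most $d$ legs. By Lemma \ref{lem:walk}, the error has degree at most $d$ in the vector of any one interval, whatever the other vectors are.

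If all vectors are zero, then $y_i=0$ and $\|e_i(t)\|=e^{\alpha t}$. Applying Lemma \ref{lem:or} to the first $p$ intervals, one after another, gives
$$e^{\alpha hp\tau}\le\Lambda(n,d)^p\,\sup_\sigma\|e_i(t_{p\tau})\|,$$
where the supremum is over sequences satisfying Assumption \ref{as:und}. By \eqref{eq:goal}, it follows that $\alpha h\tau<\ln\Lambda(n,d)$. Therefore
$$\alpha h<\frac{2c_0d}{n(K+1)}\le64c_0(R+1)\frac{N+\ell}{N^3}.$$
If $\ell=0$, then $d=1$, $\tau=K+1$, and
\begin{equation}\label{eq:ratio}
\frac{\ln\Lambda(n,1)}{\tau}\le\frac{4}{N(n-1)}\le\frac{8(R+1)}{N(N-4R-4)}.
\end{equation}
This proves \eqref{eq:zero}. \eop

The argument also applies without a leader.

\begin{corollary}\label{cor:avg}
Consider $2N$ agents, $N\ge12(R+1)$, holding values in $[0,1]$. Let them run a linear iteration with radius $R$ and $\ell=0$, with states of any dimension. Suppose that each initial state is a fixed linear function of the local value, and each estimate is linear in the local state. If after $k$ steps all estimates are within $\epsilon<1/2$ of the average, for all values and all sequences of connected undirected graphs, then
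$$k\ge\frac{N(N-4R-4)}{8(R+1)}\ln\frac1{2\epsilon}-N.$$
\end{corollary}
{\bf Proof}: Take two copies of the follower graph above, and let $b_a$ insert a bidirectional link between the two tips numbered $a$. Give the value $0$ to the first copy and $1$ to the second. Treat the two legs numbered $a$ as one leg. Then the degree bound is unchanged, with walks now starting from the initial states. When all bits vanish, the estimates in the first copy are $0$ while the average is $1/2$. Hence $1/2\le\Lambda(n,1)^{\lceil k/\tau\rceil}\epsilon$. Now use \eqref{eq:ratio} and $\tau\le N$. \eop

\begin{remark}
The obstruction also occurs with continuous communication on jointly connected graphs. Let $N\ge2$ and $\dot z_i=\sum_{j\in\mathcal N_i(t)\cup\{i\}}M_{ij}z_j$, with all matrices depending on time and the current view. In the first half of each window of length $T_c$, let the followers have no mutual links and let a nonempty set of them, with indicator $b$, hear the leader. In the second half, link all followers and remove the leader. The transition matrix of $(v,z_1,\dots,z_N)$ over a window is affine in $b$. By Lemma \ref{lem:or}, \eqref{eq:goal} forces $\alpha T_c<\ln\frac{N+1}{N-1}$. So some restriction on $\alpha T_c$, as imposed in \cite{chen}, is needed by every such controller that must serve all these sequences.
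\end{remark}

We turn to the constructions. The local regulator is the one used in \cite{tang}.

\begin{lemma}\label{lem:local}
Suppose that a linear observer with radius $R$ and memory $\ell$, driven only by $y_0$, produces estimates $\eta_i$. Suppose also that, for every initial condition, $\sup_\sigma\|\eta_i(t)-v(t)\|$ is bounded by a decaying exponential. Then the problem is solvable with the same $R$ and $\ell$.
\end{lemma}
{\bf Proof}: We use the robust regulation theorem (\cite[Chapter 1]{huang}). Under Assumption \ref{as:plant}, follower $i$ has a linear time-invariant controller, driven by $y_i-r_i$ and containing a $q$-copy internal model, with the following properties for all small $w$. The local loop is exponentially stable, and $y_i-y_0\to0$ when $r_i=y_0$. Take $r_i=-F\eta_i$. By superposition, $y_i$ changes by the response of a stable system to $F(v-\eta_i)$. This response tends to zero uniformly in $\sigma$. \eop

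The next theorem shows that Theorem \ref{th:lower} has the right order for short memory. It combines the observer of \cite{tang}, Metropolis weights (\cite{nor}), and a gain of the type used in \cite{you}.

\begin{theorem}\label{th:upper}
If $h\,\mathrm{tr}\,S\le1/(6N^2)$, then the problem under Assumption \ref{as:und} is solvable with $R=1$ and $\ell=0$.
\end{theorem}
{\bf Proof}: For $j\in\mathcal N_i(k)$, let $a_{ij}=1/(2\max\{|\mathcal N_i(k)|,|\mathcal N_j(k)|\})$, where $\mathcal N_0(k)=\emptyset$. With $F\eta_0=-y_0$, use the observer
$$\dot\eta_i=S\eta_i,\qquad \eta_i(t_k^+)=\eta_i(t_k)-L_0\sum_{j\in\mathcal N_i(k)}a_{ij}\big(F\eta_i(t_k)-F\eta_j(t_k)\big).$$
At a step, the stacked error $\bar\eta$ is multiplied by $I-H\otimes L_0F$, where $H$ is the follower block of the weighted Laplacian. This block is symmetric with absolute row sums at most $1$, so $H\le I$.

Consider a shortest path from the leader to follower $i$. A follower off this path is adjacent to at most three of its followers, a follower on it to at most two, and the leader to one. So the degrees of its followers sum to at most $3N$, and the numbers $1/a_{jj'}$ along it sum to at most $12N$. The Cauchy--Schwarz inequality gives $\xi_i^2\le12N\,\xi^THx\big|_{x=\xi}$ for $\xi\in\mathbb R^N$. Hence $H\ge\lambda_0I$ with $\lambda_0=1/(12N^2)$.

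Let $\delta=(1-\lambda_0)/(1+\lambda_0)$. Since $\det\Phi\le e^{2\lambda_0}<1/\delta$, there is $\rho>1$ such that $\Psi=\rho\Phi$ has determinant $1/\delta$. The matrices
$$P=\sum_{j\ge0}(\Psi^{-j})^TF^TF\Psi^{-j},\qquad P_-=P-F^TF=\Psi^{-T}P\Psi^{-1}$$
are well defined and positive definite. The eigenvalues of $I-FP^{-1}F^T$ lie in $(0,1]$, and their product is $\det P_-/\det P=\delta^2$. Thus $FP^{-1}F^T\le(1-\delta^2)I$. Take
$$L_0=\frac{2P^{-1}F^T}{(1+\lambda_0)(1-\delta^2)}.$$
For $\lambda\in[\lambda_0,1]$, the number $\theta=2\lambda/(1+\lambda_0)$ satisfies $|1-\theta|\le\delta$. Therefore
$$(I-\lambda L_0F)^TP(I-\lambda L_0F)\le P-\frac{2\theta-\theta^2}{1-\delta^2}F^TF\le P_-.$$
Diagonalize $H$ orthogonally and use $\Phi^TP_-\Phi=\rho^{-2}P$. It follows that $V_k=\bar\eta(t_k)^T(I\otimes P_-)\bar\eta(t_k)$ satisfies $V_{k+1}\le\rho^{-2}V_k$. Lemma \ref{lem:local} completes the proof. \eop

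The bound \eqref{eq:main} is still $O(1/N)$ at $\ell=\lfloor N^2/(16(R+1))\rfloor$. With a constant factor more memory, the restriction on $\alpha h$ disappears.

\begin{theorem}\label{th:memory}
Let $\ell_0=\nu N(N+1)/2$. For every $h$ allowed by Assumption \ref{as:plant}, the problem under Assumption \ref{as:dir} is solvable with memory $\ell_0$. The gains of each follower depend only on its own recent neighbor sets.
\end{theorem}
{\bf Proof}: We first describe a search that runs backward in time, and then realize it by a causal linear observer.

Fix a follower $i$ and a step $k\ge\ell_0-1$. A \emph{query} at $(j,s)$ returns the sets $\mathcal N_j(r)$ for $k-\ell_0<r\le s$. The first query is at $(i,k)$. Suppose that a set $U$ of $u$ followers has been queried, most recently at $(j,s)$. Put $Y_s=\{j\}$ and compute
$$Y_{r-1}=\Big(Y_r\cup\bigcup_{a\in Y_r}\mathcal N_a(r)\Big)\setminus\{0\},\qquad r=s,s-1,\dots,s-\nu u+1,$$
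for as long as $Y_r\subset U$. This uses only the answers obtained so far. These answers also provide a walk from each member of $Y_r$ at step $r$ to $j$ at step $s$. All ties below are broken by a fixed rule. There are two cases.

If some $Y_{r-1}$ contains a follower $j'\notin U$, fix a walk from $(j',r-1)$ to $(j,s)$. Make the next query at $(j',r-1)$ and repeat.

Otherwise the sets stay in $U$, so they grow at most $u-1$ times in $\nu u$ steps. Hence there are $\nu$ consecutive steps $r$ with $Y_{r-1}=Y_r$. At each of them, no member of $Y_r$ hears a follower outside $Y_r$. By Assumption \ref{as:dir}, some member hears the leader. We obtain $\nu$ walks that carry $\nu$ consecutive samples of $y_0$ to $(j,s)$, and then through all earlier query points to $(i,k)$. A known linear combination of these samples, with matrix coefficients, equals $v(t_k)$. The search stops.

The second case occurs at the latest when $u=N$. So the search uses only the last $\nu(1+\dots+N)=\ell_0$ steps. With steps counted relative to $k$, it has finitely many possible runs, the same for every $k$.

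For each $i$, each run, each of its $\nu$ walks, and each point of that walk, give the follower at that point one register in $\mathbb R^q$. At every step, this register is overwritten by the register of the preceding point, or by $y_0$ if it is the first point. It is set to zero instead in two situations:
\begin{itemize}
\item the required link is absent;
\item the point is a query point, and the recent neighbor sets of the follower differ from the answer in that run.
\end{itemize}
Registers are constant between steps. At every step, follower $i$ applies the linear combination of each of its runs to the updated last registers of that run. It resets $\eta_i$ to the sum over these runs, and uses $\dot\eta_i=S\eta_i$ between steps. This observer has the form \eqref{eq:loop}.

The run produced by the actual graphs passes all its tests and contributes $v(t_k)$. Since the search is deterministic, any other run contains a wrong answer to some query. All its walks pass through that query point, so it contributes zero. Thus $\eta_i(t)=v(t)$ for $t>t_{\ell_0-1}$, whatever the initial registers. Before that time only finitely many graph sequences are possible, so Lemma \ref{lem:local} applies. \eop

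Theorems \ref{th:lower}--\ref{th:memory} determine both resources up to constant factors.

\begin{corollary}\label{cor:sharp}
Fix $R\ge1$ and a leader with $\alpha>0$.

(i) Under Assumption \ref{as:und} and with $\ell\le N$, the supremum of the periods $h$ for which the problem is solvable is $\Theta(N^{-2})$ as $N\to\infty$.

(ii) Fix $h$ as well. For all large $N$, under either Assumption \ref{as:dir} or Assumption \ref{as:und}, the least memory $\ell^*$ for which the problem is solvable satisfies
$$\frac{N^2}{16(R+1)}<\ell^*\le\frac{\nu N(N+1)}2.$$
\end{corollary}
{\bf Proof}: Part (i) follows from Theorems \ref{th:lower} and \ref{th:upper}, since sampling preserves observability for all small $h$. For $\ell\le N^2/(16(R+1))$, the right side of \eqref{eq:main} is $O(1/N)$, and so it is eventually smaller than $\alpha h$. Together with Theorem \ref{th:memory}, this gives (ii). \eop

Finally, we show that short memory is far more costly on digraphs. The proof applies the extrapolation on many time scales. Links removed by extrapolation on one scale keep the degree equal to one on the next.

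\begin{theorem}\label{th:dir}
Let $N\ge200(R+1)$ and $\ell\le N/4$. If a linear controller with radius $R$ and memory $\ell$ achieves \eqref{eq:goal} under Assumption \ref{as:dir}, then
$$\alpha h<2^{-\sqrt{N/(200(R+1))}}.$$
\end{theorem}
{\bf Proof}: Put $L=\lfloor\sqrt{N/(200(R+1))}\rfloor$, $s=3L$, $n=2Ls+1$ and $\tau=\lfloor N/4\rfloor$. Then $L\ge1$, $\tau\ge\ell$ and $\tau\ge100$.

{\it The graph.} Choose followers $J_0,\dots,J_n$ and $Z$. The leader is heard by $J_n$ only. For $1\le j\le n$, \emph{layer} $j$ consists of three disjoint \emph{gates}. A gate has a central node and three directed chains, each with $R+1$ nodes of its own. They lead from $J_j$ to the central node, from $Z$ to the central node, and from the central node to $J_{j-1}$. The link from the first chain into the central node is controlled by a bit. All other links are permanent.

The gates and the nodes $J_j$ use
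$$(9R+13)n+1\le91(R+1)L^2\le N/2$$
followers. The remaining ones form a \emph{return chain}, a directed path that is fed by $J_0$ and ends at $Z$. This graph has three properties.
\begin{itemize}
\item[(a)] If every layer has a bit equal to one, then the leader reaches $J_n,\dots,J_0$ and $Z$, and hence every follower.
\item[(b)] Only the views of the nodes of a gate depend on its bit. Indeed, every other follower is at distance more than $R$ from both ends of the controlled link.
\item[(c)] Between visits to two different gates of layer $j$, a walk crosses controlled links of layers $j-1,\dots,1$ in this order, and then the whole return chain. Indeed, a gate of layer $j$ can be left only toward $J_{j-1}$, and $J_{j'}$ with $j'\ge1$ feeds only the first chains of layer $j'$.
\end{itemize}

{\it The time scales.} Split layers $1,\dots,n-1$, in order, into $2L$ groups of $s$ layers. Groups $2r-1$ and $2r$ have \emph{scale} $r$, and layer $n$ has scale $L+1$. Consider the first $p2^L\tau$ steps. An interval of steps is called aligned if it starts at a multiple of its length.

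A \emph{cell} is a layer of scale $r$ together with an aligned interval of $2^{r-1}\tau$ steps. Each cell has its own three bits, which control the three gates throughout its interval. A \emph{block} is a group of scale $r$ together with an aligned interval of $2^r\tau$ steps. It contains two cells from each of its $s$ layers.

A \emph{pattern} gives each cell the bits $111$ (open) or $000$ (closed). It is \emph{blocking} if all cells of layer $n$ are closed, and every block has a layer whose two cells are closed. Let $E$ be the error of follower $J_0$ in the test solution at time $t^*=p2^L\tau h$, regarded as a function of all the bits. In a blocking pattern $\omega$, no data from the leader reach $J_0$. So $E(\omega)=-y_0(t^*)$.

{\it Extrapolation.} On $\{0,1\}^3$, let $\pi$ be the uniform distribution on $\{100,010,001\}$, let $\mu_{\rm o}$ be the unit mass at $111$, and let
$$\mu_{\rm c}=\tfrac32\pi-\tfrac12\mu_{\rm o}.$$
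Then $\|\mu_{\rm c}\|_1=2$, and $\int g\,d\mu_{\rm c}=g(000)$ for every affine $g$. Let $\mu_\omega$ be the product over all cells of $\mu_{\rm o}$ or $\mu_{\rm c}$, according as the cell is open or closed in $\omega$. We claim that
\begin{equation}\label{eq:virtual}
\int E\,d\mu_\omega=E(\omega)\quad\text{for every blocking }\omega.
\end{equation}

To see this, replace the factors $\mu_{\rm c}$ by the unit mass at $000$, one cell at a time, in order of increasing scale. When a cell of scale $r$ is treated, all cells of lower scale already carry the bits of $\omega$. Fix arbitrary bits in the remaining cells other than this one. By Lemma \ref{lem:walk}, the replacement preserves the integral if no walk reads two bits of this cell.

By (b), such a walk would visit two gates of the layer during the interval of the cell and the next $\ell$ steps. For $r=1$, these are at most $2\tau\le N/2$ steps, too few to pass through the return chain. For $r\ge2$, they lie in two consecutive aligned intervals of length $2^{r-1}\tau$. By (c), the walk crosses the two groups of scale $r-1$ one after the other. So all its crossings of one group occur within one of the two intervals, that is, within one block. That block has a closed layer, which is a contradiction. This proves \eqref{eq:virtual}.

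{\it Cancellation.} We now average over patterns, so that almost all negative mass cancels. Close the cells of layer $n$. Close every other cell independently with probability $2/3$, and condition on the pattern being blocking. Let $\mu$ be the resulting average of $\mu_\omega$. It is a product over the blocks and the cells of layer $n$. Since $\frac23\mu_{\rm c}+\frac13\mu_{\rm o}=\pi$, the factor of a block is
$$\frac{\pi^{\otimes2s}-\gamma^{\otimes s}}{1-(5/9)^s},$$
where $\gamma$ accounts for a layer whose two cells are not both closed:
$$\gamma=\pi\otimes\pi-\tfrac49\mu_{\rm c}\otimes\mu_{\rm c}
=\tfrac13(\pi\otimes\mu_{\rm o}+\mu_{\rm o}\otimes\pi)-\tfrac19\mu_{\rm o}\otimes\mu_{\rm o}.$$
We have $\|\gamma\|_1=7/9$ and $(7/9)^s\le2^{-L}$. So the factor of a block has norm at most
$$\frac{1+2^{-L}}{1-2^{-L}}\le e^{3\cdot2^{-L}}.$$
There are fewer than $p2^{L+1}$ blocks, and layer $n$ has $p$ cells. Hence $\|\mu\|_1\le(2e^6)^p\le e^{7p}$.

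No cell has the bits $000$ on the support of $\mu$. By (a), all sequences in this support satisfy Assumption \ref{as:dir}. Averaging \eqref{eq:virtual} gives
$$e^{\alpha hp2^L\tau}=\Big\|\int E\,d\mu\Big\|\le e^{7p}\sup_\sigma\|e_{J_0}(t^*)\|.$$
Letting $p\to\infty$ and using \eqref{eq:goal}, we obtain $\alpha h<7/(2^L\tau)<2^{-L-1}$, which implies the claim. \eop

\begin{remark}
Exponentially slow convergence is known for particular iterations, such as the equal-neighbor rule (\cite{deg}). Theorem \ref{th:dir} applies to every controller of the form \eqref{eq:loop} with $\ell\le N/4$, including those with negative weights and with different dynamics for each neighbor set. Theorems \ref{th:lower} and \ref{th:dir} use only the nominal plants. Their proofs are unchanged if the leader transmits its whole state.
\end{remark}

\section{Examples}

The values below are computed from the preceding results. First, take four followers on a fixed undirected path. At each step, the leader is heard by the left end, the right end, or both. Let $R=1$ and $\ell=0$. Each follower sees only one of the two leader links, so the one-step matrices of any linear controller satisfy
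$$\Theta^{00}=\Theta^{10}+\Theta^{01}-\Theta^{11}.$$
The left side belongs to a network cut off from the leader, while the three graphs on the right are connected. Hence the worst error of the test solution after $k$ steps is at least $(e^{\alpha h}/3)^k$. No such controller achieves \eqref{eq:goal} when $\alpha h\ge\ln3$.

Second, take the slowly growing oscillator
$$\dot v_1=0.01v_1+v_2,\quad \dot v_2=-v_1+0.01v_2,\quad y_0=-v_1,$$
with $N=1000$, $R=1$ and Assumption \ref{as:und}. For $\ell=0$, Theorem \ref{th:upper} gives a controller when $h\le8.3\times10^{-6}$. Theorem \ref{th:lower} excludes all controllers with $\ell=0$ when $h\ge1.7\times10^{-3}$. The ratio of the two bounds tends to $192$ as $N$ grows. With $\ell=N(N+1)$, Theorem \ref{th:memory} gives a controller for every $h$ that is not a multiple of $\pi$.

\section{Conclusions}

For uniform tracking of an exponentially growing leader over connected undirected graphs that may change at every step, linear controllers with local gains and short memory need a sampling rate of order $N^2$. The common Lyapunov function design attains this order. At a fixed rate, the gains must remember order $N^2$ graphs, and this suffices even on digraphs. With memory at most $N/4$, digraphs require a superpolynomial rate.

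We have not shown that Theorem \ref{th:dir} is sharp, nor that \eqref{eq:main} is sharp for $N\ll\ell\ll N^2$. The observer in Theorem \ref{th:memory} has very high order and serves only as an existence result. The optimal rate for dwell times longer than one sampling period is also left open.

\end{document}
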